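# Telling Voting Models Apart by Observing Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fish, Huang, and Reyzin showed that the social network inferred from voting data depends heavily on which of two similar voting models is assumed. We ask whether the votes themselves reveal the model when the network is unknown.

We list all networks on which the vertex-centric model has the same vote distribution as some instance of the edge-centric one. None of them has a vertex of degree four or more. Whenever such a vertex is present, we identify the model in polynomial time from $\tilde O(\sqrt n)$ rounds of voting by $n$ agents. This is optimal for statistical query algorithms, up to logarithmic factors. With unlimited time, $O(n^{3/10}\log n)$ rounds suffice and $n^{\Omega(1)}$ are necessary.

## Introduction

To reconstruct a social network from votes, one first chooses a model of how the network shapes them. Fish, Huang, and Reyzin [9] compared two choices. In one, due to Conitzer [5], each agent follows the majority of her conversations. In the other, she follows the majority of her neighbors' initial opinions. The two models lead to different recovery problems and, on Senate data, to very different networks. The authors conclude that the model must be chosen carefully.

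In this paper, we ask whether the data can make that choice. The difficulty is that the wrong model is free to use a different network, and it may reproduce every pairwise correlation by doing so. We show that, outside a short list of networks, it cannot reproduce the whole distribution. Moreover, identifying the model takes far fewer rounds than the $O(n^2\log n)$ used in [9] to recover the network. Our guarantees hold in the worst case over networks.

We know of no earlier work on this question. The literature on learning networks from opinions typically fixes the update rule [4, 7, 9], while work on selecting among contagion mechanisms uses knowledge of agents' neighborhoods [1, 14]. The closest results are tests for latent causal structure. Steudel and Ay [13] certify common causes with entropy inequalities, and Kela et al. [11] do so with covariance matrices. Our bound $K\preceq 2I$ below also follows from the latter work, but no covariance test can solve our problem (Observation 3). The gap we find between efficient and exhaustive tests resembles the one for sparse principal components [3].

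## Models and results

There is an unknown simple graph on a set $V$ of $n$ agents. In each round, agent $u$ casts a vote $X_u\in\{-1,1\}$. Rounds are independent, and only the votes are seen.

**Definition** (independent conversation model). *Each edge of $G$ flips a fair coin, and each vertex votes with the majority of its edges. We call the resulting distribution $\mathrm{IC}(G)$.*

**Definition** (common neighbor model). *Each vertex of $H$ flips a fair coin, and each vertex votes with the majority of its neighbors' coins. We call the resulting distribution $\mathrm{CN}(H)$.*

Ties are broken by independent fair coins. This is the case $p=q=1/2$ of [9]. For constant $p\ne1/2$, the complete graph votes for the favored option unanimously in both models, except with exponentially small probability, so no polynomial bound is possible.

**Result 1.** *$\mathrm{CN}(H)$ equals $\mathrm{IC}(G)$ for some $G$ exactly when each component of $H$ is a path on at most three vertices, a cycle of length other than four, or a subdivided claw. (See **Theorem 1**.)*

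The subdivided claw is $K_{1,3}$ with each edge subdivided once. It shows that the number four in the next definition cannot be lowered.

**Definition** (model identification). *The rounds are drawn either from $\mathrm{IC}(G)$ for an arbitrary $G$, or from $\mathrm{CN}(H)$ for an arbitrary $H$ of maximum degree at least four. An algorithm must name the model with probability at least $2/3$, for every such $G$ and $H$.*

**Result 2.** *The model can be identified in polynomial time from $O(\sqrt n\log^{3/2}n)$ rounds. If $H$ is known to have maximum degree at most $\Delta$, then $O(\Delta^2\log n)$ rounds suffice. (See **Theorem 4**.)*

**Result 3.** *With unlimited time, these bounds improve to $O(n^{3/10}\log n)$ and $O(\Delta\log n)$. (See **Theorem 7**.)*

The efficient algorithm only needs expectations of bounded functions to accuracy about $n^{-1/4}$, which is the accuracy that $\sqrt n$ rounds provide. It is therefore a statistical query algorithm [10].

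**Result 4.** *Statistical query algorithms with accuracy $\omega(n^{-1/4}\log n)$ need superpolynomially many queries. Every algorithm, of any kind, needs more than $n^{1/23}$ rounds. (See **Theorems 10 and 11**.)*

In the quantitative results $n$ is sufficiently large. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

## Votes as majorities of coins

Breaking a tie amounts to consulting one more private coin. So in both models, a voter $u$ of degree $d_u$ takes the majority of a set $\mathcal C_u$ of $a_u=2\lfloor d_u/2\rfloor+1$ independent fair coins. Write
$$t_{uv}=|\mathcal C_u\cap\mathcal C_v|,\qquad \rho_{uv}=\frac{t_{uv}}{\sqrt{a_ua_v}},\qquad K_{uv}=\mathbb E X_uX_v .$$
For a set $A$ of voters, write
$$T_A=\sum_{u\in A}X_u,\qquad X_A=\prod_{u\in A}X_u,\qquad \rho(A)=\sum_{u,v\in A}\rho_{uv}.$$

We use some standard facts [12, Chapters 2 and 5]. Let $\mu_a(j)$ be the Fourier coefficient of the majority of $a$ coins on a set of size $j$. It vanishes for even $j$ and has sign $(-1)^{(j-1)/2}$ for odd $j$. For $a\ge3$, $\mu_a(3)=-\mu_a(1)/(a-2)$. Also $\mu_{a_u}(1)=\gamma_u:=\gamma(d_u)$, where
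$$\gamma(d)=\binom{2r}{r}4^{-r},\qquad r=\lfloor d/2\rfloor .$$
This is the probability that a given coin of $u$ is pivotal. The function $\gamma$ is nonincreasing, and $2/(\pi a_u)\le\gamma_u^2\le1/a_u$.

Suppose $f$ and $g$ are symmetric functions of $a$ and $a'$ coins, of which $t$ are shared. Since $\binom tj\le\frac ta\binom aj$ for $j\ge1$, Cauchy–Schwarz gives a known correlation bound (see [6]):
$$\mathrm{Cov}(f,g)=\sum_{j\ge1}\binom tj\hat f(j)\hat g(j)\le\frac{t}{\sqrt{aa'}}\sqrt{\mathrm{Var}f\,\mathrm{Var}\,g}.\tag{1}$$
For two majorities every term is nonnegative, so
$$\tfrac2\pi\rho_{uv}\le t_{uv}\gamma_u\gamma_v\le K_{uv}\le\rho_{uv}.\tag{2}$$
In particular, when the maximum degree is $\Delta\ge4$, every nonzero covariance is at least $\gamma(\Delta)^2\ge1/(2\Delta)$.

The matrix $\rho$ is positive semidefinite, because
$$y^{\top}\rho\,y=\sum_{\text{coins }i}\Big(\sum_{u:\,i\in\mathcal C_u}\frac{y_u}{\sqrt{a_u}}\Big)^2.\tag{3}$$
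Under $\mathrm{IC}(G)$ each coin is read by at most two voters, so $\rho\preceq2I$. By (2), also $K\preceq2I$. Multiplying out the Fourier expansions in this model gives
$$\mathbb E X_A=\sum_F\prod_{u\in A}\mu_{a_u}(\deg_Fu),\tag{4}$$
where $F$ ranges over the spanning subgraphs of $G[A]$ with all degrees odd. For example, $K_{uv}=\gamma_u\gamma_v$ on edges and $K_{uv}=0$ on non-edges.

## When the models agree

**Theorem 1.** *There is a $G$ with $\mathrm{CN}(H)=\mathrm{IC}(G)$ if and only if each component of $H$ is a path on at most three vertices, a cycle of length other than four, or a subdivided claw.*

The main step is to compare four voters who share one coin with four voters who talk in pairs.

**Lemma 2.**

*(a) Let $w$ have the maximum degree $\Delta\ge4$ in $H$. Suppose that under $\mathrm{CN}(H)$, all distinct $u,v\in N(w)$ satisfy $K_{uv}\le\gamma(\Delta-1)^2+1/(50\Delta)$. Then $w$ is the only common neighbor of each such pair, and any four neighbors of $w$ satisfy $\mathbb E X_1X_2X_3X_4=K_{12}K_{34}$.*

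*(b) Under $\mathrm{IC}(G)$, if four voters have all covariances at least $\kappa\in(0,1/27]$, then $|\mathbb E X_1X_2X_3X_4-K_{12}K_{34}|\ge\kappa^3$.*

*Proof.* (a) We have $\gamma(\Delta-1)/\gamma(\Delta)\le4/3$. So (2) gives $t_{uv}\le16/9+1/25<2$. Given the coin $x_w$, the votes in $N(w)$ are then independent with means $\gamma_ux_w$. Both sides of the identity equal $\gamma_1\gamma_2\gamma_3\gamma_4$.

(b) The four voters form a clique. The subgraphs in (4) are three matchings, four stars, and the clique itself. With $\alpha_i=1/(a_i-2)\in\{1,\frac13,\frac15,\dots\}$, this gives
$$\mathbb E X_1X_2X_3X_4-K_{12}K_{34}=\gamma_1\gamma_2\gamma_3\gamma_4\Big(2-\sum_i\alpha_i+\prod_i\alpha_i\Big).$$
The product of the $\gamma_i$ is at least $\kappa^2$. Order the voters so that $\alpha_1\ge\dots\ge\alpha_4$. If $\alpha_2=1$, the bracket has absolute value
$$\alpha_3+\alpha_4-\alpha_3\alpha_4\ge\alpha_3\ge1/a_3\ge K_{34}\ge\kappa.$$
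Otherwise, the bracket is nonincreasing in each variable, so it is at least its value $1/27$ at $(1,\frac13,\frac13,\frac13)$. □

*Proof of Theorem 1.* The covariances force $G$ to join exactly the pairs with a common neighbor in $H$. Different components of $H$ then vote independently in both models, so we may assume $H$ is connected.

We first check the listed graphs. Paths on one or two vertices give independent votes. On three vertices, the two ends agree and the middle is independent of them, as for an edge plus an isolated vertex. In a cycle of length other than four, the vertex coins correspond bijectively to the edges of $G$, and the two processes are identical.

In the subdivided claw, the center and the leaves vote as in $\mathrm{IC}(K_{1,3})$. The three middle vertices are independent of these and have covariances $1/4$, as in $\mathrm{IC}(K_3)$. A distribution on three signs that is invariant under negation is determined by its covariances, so the two distributions agree.

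Conversely, suppose $\mathrm{CN}(H)=\mathrm{IC}(G)$. If $w$ has maximum degree $\Delta\ge4$, then $N(w)$ is a clique of $G$, so its covariances are at most $\gamma(\Delta-1)^2$. The two parts of Lemma 2 now contradict each other. Hence $\Delta\le3$. Writing $d$ and $d'$ for degrees in $H$ and $G$, and computing $t$ in $H$, every edge $uv$ of $G$ satisfies
$$\tfrac14\le t_{uv}\gamma(d_u)\gamma(d_v)\le\gamma(d'_u)\gamma(d'_v).\tag{5}$$

Suppose $w$ has three neighbors $u_1,u_2,u_3$. Each has $d'\ge2$. By (5), none of them is a leaf, no two have a second common neighbor, and each has $d'\le3$. If $u_1$ had degree three, the same facts applied to $u_1$ would give $d'_{u_1}\ge2+1+1$. So each $u_i$ has exactly one further neighbor $w_i$, and the $w_i$ are distinct.

If every $w_i$ is a leaf, $H$ is the subdivided claw. Otherwise some $w_i$ has a neighbor $z\neq u_i$, and necessarily $z\notin N(w)$. Let $j\ge1$ be the number of $w_i$ adjacent to $z$. Given the vertex coins, $X_{u_i}$ has mean $(x_w+x_{w_i})/2$. Hence under $\mathrm{CN}(H)$,
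$$\mathbb E X_{u_1}X_{u_2}X_{u_3}X_z=\tfrac18\big(j\gamma(d_z)-\tfrac12\mathbf 1_{j=3}\big)>0 .$$
In $G$, these voters span a triangle and $j$ further edges, and all four have $d'\le3$ by (5). All terms of (4) have the same absolute value. The $j$ matchings and $\mathbf 1_{j=3}$ cliques are positive, and the $j+\mathbf 1_{j=3}$ stars are negative. The sum is zero, a contradiction.

It remains to exclude the four-cycle and longer paths. Opposite vertices of the four-cycle have covariance $1/2$, whereas $G$ gives $1$. In a path $v_1\dots v_k$, consider $v_2$ and $v_4$. For $k=4$ their covariance is $1/2$ and $G$ gives $1$. For $k\ge5$ it is $1/4$ and $G$ gives at least $1/2$. □

**Observation 3.** *Covariances alone cannot identify the model.*

Indeed, let $H$ be $K_{1,4}$ with each edge subdivided. Its center and leaves vote as in $\mathrm{IC}(K_{1,4})$, and its middle vertices have covariances $1/4$. So $\mathrm{CN}(H)$ has the same covariance matrix as $\mathrm{IC}(K_{1,4}\cup K_4)$.

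## Identifying the model

Lemma 2 becomes too weak when degrees are large, because the covariances become tiny. We will show that a vertex of large degree either causes a local inconsistency or forces many voters to be correlated with the overall tally.

Let $\Phi$ be $T_V/(6\sqrt n)$ truncated to $[-1,1]$, and put
$$b_u=\mathbb E[X_u\Phi],\qquad r_u=\sum_v\rho_{uv}.$$
Under $\mathrm{IC}(G)$, the bound $K\preceq2I$ gives
$$\mathbb P\big(|T_A|>6\sqrt{|A|}\big)\le\tfrac1{18}\ \text{ for all }A,\qquad\|b\|^2\le2.\tag{6}$$
The first is Chebyshev's inequality. The second follows from $\|b\|^2=\mathbb E[\Phi\langle b,X\rangle]\le\sqrt2\|b\|$.

### An efficient algorithm

A hat denotes an estimate in $[-1,1]$ that is within $\tau$ of the true expectation.

**Algorithm 1.** Answer "common neighbor" at the first step whose condition holds. If none holds, answer "independent conversation."

1. Let $\Gamma$ be the graph of pairs with $\hat K_{uv}>\tau$, and let $D_u$ be its degrees. Some edge of $\Gamma$ has $\hat K_{uv}>\gamma(D_u)\gamma(D_v)+\tau$.
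2. Some four voters have all $\hat K_{uv}\ge1/50$ and $|\hat{\mathbb E}X_1X_2X_3X_4-\hat K_{12}\hat K_{34}|\le3\tau$.
3. $\hat{\mathbb P}(|T_V|>6\sqrt n)>1/10$.
4. $\sum_u\max(\hat b_u-\tau,0)^2>2$.

**Theorem 4.** *For $\tau\le10^{-7}$, Algorithm 1 is correct on every $\mathrm{IC}(G)$. It is correct on $\mathrm{CN}(H)$ whenever $H$ has maximum degree $\Delta\ge4$ and*
$$\tau\le\frac{c}{\min\{\Delta,(n\log n)^{1/4}\}}.$$

By Hoeffding's inequality, $m=O(\tau^{-2}\log n)$ rounds give all the estimates with probability $1-1/n$. If Step 1 does not fire, each endpoint of a pair with $\hat K_{uv}\ge1/50$ has bounded degree in $\Gamma$, so Step 2 examines only $O(n)$ quadruples. The algorithm thus uses $O(n^2)$ estimates and $O(n^2m)$ arithmetic operations, which gives Result 2.

Call a nonempty set $A$ *calm* if $\mathbb P(|T_A|>6\sqrt{|A|})\le1/8$. The last step of the next lemma follows the argument of Benjamini, Kalai, and Schramm [2] on correlation with majority.

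**Lemma 5.** *If $A$ is calm, then $\rho(A)\le250|A|$. If $V$ is calm, then $b_u\ge c\,r_u/\sqrt{n\log n}$ for every $u$.*

*Proof.* Let $L=6\sqrt{|A|}$, and let $\Phi_A$ be $T_A/L$ truncated to $[-1,1]$. Fix a coin $i$, and let $T^\pm$ be the value of $T_A$ when $x_i$ is set to $\pm1$. Then $(T^+-T^-)/2$ counts the voters of $A$ for whom $i$ is pivotal.

Take $v\in A$ with $i\in\mathcal C_v$, and let $h$ be the sum of her other coins. The coin $i$ is pivotal when $h=0$. Since $T^+$ is increasing in the coins,
$$\mathbb P(T^+>L\mid h=0)\le\mathbb P(T^+>L\mid h\ge0)\le2\,\mathbb P(T^+>L)\le4\,\mathbb P(T_A>L).$$
The event $T^-<-L$ is symmetric. So, given $h=0$, both $T^\pm$ lie in $[-L,L]$ with probability at least $1/2$. As $\Phi_A$ is increasing, it follows that
$$\mathbb E[x_i\Phi_A]\ge\frac1{2L}\sum_{v\in A:\,i\in\mathcal C_v}\gamma_v.\tag{7}$$
The squares of the left sides sum to at most $1$. By (2), this gives $\rho(A)\le2\pi L^2\le250|A|$.

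Now take $A=V$, and let $h_u$ be the sum of all of $u$'s coins. Summing (7) over $\mathcal C_u$ gives $\mathbb E[h_u\Phi]\ge c\,r_u\sqrt{a_u/n}$. The function $g(j)=\mathbb E[\Phi\mid h_u=j]$ is odd and nondecreasing, so $b_u=\mathbb E|g(h_u)|$. By Hoeffding's inequality,
$$\mathbb E[h_u\Phi]=\mathbb E|h_ug(h_u)|\le2\sqrt{a_u\log n}\;b_u+2a_un^{-2}.$$
The last term is negligible because $r_u\ge1$ and $a_u\le n$. □

The next lemma uses the fact that in the common neighbor model, the owner of each shared coin is also a voter. Let $U(\ell)$ be the set of vertices of $H$ of degree at least $\ell$.

**Lemma 6.** *Let $\sigma$ be an integer with $\sigma^4\ge Cn$. Suppose $U(\sigma)\neq\emptyset$, and $\rho(A)\le250|A|$ whenever $|A|\le\sigma$. Then for some $\ell\in[1,\sigma]$, the set $U=U(\ell)$ satisfies*
$$\rho(U)\ge c\,\ell|U|,\qquad \ell^2|U|\ge\max\{c\sigma^4,\ \sigma^2|U(\sigma)|\}.$$
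*In particular, $\sum_ur_u^2\ge\rho(U)^2/|U|\ge c\sigma^4$.*

*Proof.* Let $\beta=2000$, $\ell_j=\sigma\beta^{-j}$, and $U_j=U(\ell_j)$. Let $J$ be the last index with $\ell_J\ge1$.

For $j<J$, each $w\in U_j$ has at least half of its neighbors in $U_{j+1}$. Otherwise, take a set $A$ of $\lceil\ell_j/2\rceil$ neighbors outside $U_{j+1}$. They all read $x_w$ and have $a_u\le2\ell_{j+1}$. So $\rho(A)\ge|A|^2/(2\ell_{j+1})\ge500|A|$, a contradiction.

Hence, for $j<J$ and any $A\subseteq U_j$,
$$\sum_{w\in U_{j+1}}\ \sum_{u\in A\cap N(w)}\frac1{\sqrt{a_u}}\ge\sum_{u\in A}\frac{d_u}{2\sqrt{a_u}}\ge|A|\sqrt{\ell_j/8}.$$
By (3) and Cauchy–Schwarz,
$$\rho(A)\ge\frac{|A|^2\ell_j}{8|U_{j+1}|}.\tag{8}$$

Since $U_0$ is nonempty, $U_1$ has a subset of size $\lceil\sigma/2\rceil$. Applying (8) and the hypothesis to this subset gives $|U_2|\ge c\sigma^2$.

Choose $j\in\{0,\dots,J\}$ to maximize $\ell_j^2|U_j|$. The maximum is at least $c\sigma^4$, while $\ell_J^2|U_J|\le\beta^2n$. So $j<J$ when $C$ is large enough. By maximality $|U_{j+1}|\le\beta^2|U_j|$, and (8) with $A=U_j$ finishes the proof. □

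*Proof of Theorem 4.* Under $\mathrm{IC}(G)$ we have $\Gamma\subseteq G$, so Step 1 does not fire. Lemma 2(b) with $\kappa=1/100$ rules out Step 2, and (6) rules out Steps 3 and 4.

Now consider $\mathrm{CN}(H)$, and suppose Step 1 does not fire. Then
$$K_{uv}\le\gamma(D_u)\gamma(D_v)+2\tau\le\frac1{\sqrt{D_uD_v}}+2\tau\quad\text{for }uv\in\Gamma,\tag{9}$$
and $K_{uv}\le2\tau$ for all other distinct pairs. Let $\sigma=\lceil C_0(n\log n)^{1/4}\rceil$ for a large constant $C_0$. By the choice of $c$, we may assume $\tau\le10^{-7}$ and $\tau\le1/(100\min\{\Delta,\sigma\})$.

*Case 1: $\Delta<\sigma$.* Here $\Gamma$ consists of exactly the pairs with a common neighbor. Let $w$ have degree $\Delta$. Its neighbors have $D_u\ge\Delta-1$, so (9) gives the hypothesis of Lemma 2(a). If $\Delta<25$, their covariances are at least $1/48$, and Step 2 fires.

Suppose $\Delta\ge25$. For distinct $u,u'\in N(w)$, (2) and (9) give
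$$\frac{2}{\pi\sqrt{a_ua_{u'}}}\le\frac1{\Delta-1}+\frac1{50\Delta}\le\frac{1.07}\Delta .$$
So all but at most one $u\in N(w)$ have $a_u\ge0.59\Delta$, and hence $d_u-1\ge\Delta/2$. The sets $N(u)\setminus\{w\}$ are disjoint by Lemma 2(a), so $D_w\ge(\Delta-1)\Delta/2$. A neighbor $v\ne w$ of such a $u$ has $D_v\ge\Delta/2$. Now (9) gives $K_{wv}\le0.43/\Delta$, which contradicts $K_{wv}\ge1/(2\Delta)$.

*Case 2: $\Delta\ge\sigma$.* For every set $A$, the sum of $(D_uD_v)^{-1/2}$ over ordered pairs in $A$ that are adjacent in $\Gamma$ is at most $|A|$, by the AM–GM inequality. Together with (2) and (9), this gives $\rho(A)\le5|A|$ in two situations.

- If $|A|\le\sigma$, the terms $2\tau$ add up to at most $|A|$.
- If $A$ avoids $U_0=U(\sigma)$, each nonzero covariance in $A$ is at least $2/(\pi\sigma)>4\tau$. The corresponding pair is then in $\Gamma$, and $K_{uv}\le2(D_uD_v)^{-1/2}$.

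The first lets us apply Lemma 6 to obtain $\ell$ and $U$. The second, with (3), gives
$$c\,\ell|U|\le\rho(U)\le2\rho(U_0)+2\rho(U\setminus U_0)\le2\rho(U_0)+10|U|.$$
Since $\ell^2\ge c\sigma^4/n\to\infty$, the last term is negligible. Therefore, for an absolute constant $c_1$,
$$\sum_{u\in U_0}r_u\ge\rho(U_0)\ge\frac{c\,\ell^2|U|}{\sigma}\ge c_1\max\{\sigma^3,\sigma|U_0|\}.$$
Let $W$ consist of the $u\in U_0$ with $r_u\ge c_1\sigma/2$. These voters carry at least half of the sum, so $\sum_{u\in W}r_u^2\ge c_1^2\sigma^4/4$.

If Step 3 does not fire, $V$ is calm. For $u\in W$ and large $C_0$, Lemma 5 gives $b_u\ge cC_0^2/\sigma\ge4\tau$, so $\hat b_u-\tau\ge b_u/2$. The sum in Step 4 is then at least $c\sigma^4/(n\log n)\ge cC_0^4>2$. □

### Using fewer rounds

Algorithm 1 spends about $\sigma^2$ rounds to examine vertices of degree up to $\sigma$. By searching through the tallies of all small sets, we can do so with about $\sigma$ rounds.

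**Theorem 7.** *The model can be identified from $O(n^{3/10}\log n)$ rounds. If $H$ is known to have maximum degree at most $\Delta$, then $O(\Delta\log n)$ rounds suffice.*

The idea is that large tallies are nearly normal in the conversation model, whereas a single coin visibly shifts the tally of a neighborhood in the common neighbor model.

**Lemma 8.** *Take any sequence of pairs $(G,A)$ such that $s=|A|\to\infty$ and $\mathrm{Var}(T_A)/s\to\nu$ under $\mathrm{IC}(G)$. Then $T_A/\sqrt s$ converges in distribution to $N(0,\nu)$.*

*Proof.* Fix $j$, and let $e_j$ be the sum of $X_B$ over the $j$-element sets $B\subseteq A$. By (4), $\mathbb Ee_j$ is a sum over the $j$-vertex subgraphs $F$ of $G[A]$ with odd degrees. It is zero for odd $j$, so let $j$ be even. Parseval's identity gives $|\mu_a(i)|\le\binom ai^{-1/2}$, so the term for $F$ is $O_j(\prod_{uv\in F}\rho_{uv})$. Call this product the weight of $F$.

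Put $r'_u=\sum_{v\in A}\rho_{uv}$. Since $\rho\preceq2I$, we have $\sum_{u\in A}(r'_u)^2\le4s$ and $r'_u\le2\sqrt s$. So single edges have total weight $O(s)$, as do paths on three vertices. Adding a leaf to a tree multiplies its total weight by $O(\sqrt s)$. Passing to spanning trees, the connected subgraphs on $i\ge3$ vertices have total weight $O(s^{(i-1)/2})$.

It follows that the subgraphs $F$ other than matchings contribute $o(s^{j/2})$. The matchings contribute
$$\frac1{(j/2)!}\Big(\sum_{uv\in G[A]}K_{uv}\Big)^{j/2}+O(s^{j/2-1}),$$
where the error accounts for tuples of edges that overlap. So $p_j=j!\,e_j/s^{j/2}$ satisfies $\mathbb Ep_j\to(j-1)!!\,(\nu-1)^{j/2}$. This limit is the mean of the $j$th monic Hermite polynomial under $N(0,\nu)$.

Finally, $T_Ae_j=(j+1)e_{j+1}+(s-j+1)e_{j-1}$ for all $j\ge1$, that is,
$$p_{j+1}=\frac{T_A}{\sqrt s}\,p_j-j\Big(1-\frac{j-1}s\Big)p_{j-1}.$$
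Thus $p_j$ is a monic polynomial in $T_A/\sqrt s$ whose coefficients tend to those of the Hermite polynomial. By induction, all moments of $T_A/\sqrt s$ tend to those of $N(0,\nu)$. □

Below, the distance between two distributions on the line is the largest difference between their distribution functions.

**Lemma 9.** *There is an absolute constant $\eta\in(0,1/50]$ with the following property. If $w$ has the maximum degree $\Delta\ge4$ in $H$, and $G$ is arbitrary, then for some $A\subseteq N(w)$ the distributions of $T_A$ under $\mathrm{CN}(H)$ and $\mathrm{IC}(G)$ are at distance at least $\eta$.*

*Proof.* Otherwise there is a sequence of triples $(H,G,w)$ along which the largest such distance tends to zero. We pass to subsequences freely.

Suppose $\Delta$ is constant. Since $X_A$ is a function of $T_A$, all moments on $N(w)$ agree in the two models up to $o(1)$. Eventually all covariances on $N(w)$ under $\mathrm{IC}(G)$ exceed $1/(3\Delta)$. Then $N(w)$ is a clique of $G$, and these covariances are at most $\gamma(\Delta-1)^2$. The two parts of Lemma 2 give a contradiction.

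Suppose $\Delta\to\infty$, and work under $\mathrm{CN}(H)$. By (6), eventually every nonempty subset of $N(w)$ is calm. The set $A_0$ of neighbors with $a_u\le\sqrt\Delta$ satisfies
$$|A_0|^2/\sqrt\Delta\le\rho(A_0)\le250|A_0|.$$
So $A=N(w)\setminus A_0$ has size $s=(1-o(1))\Delta$.

Let $Z$ count the voters of $A$ for whom $x_w$ is pivotal. Then $T_A=Y+x_wZ$, where $Y$ is the tally of the remaining voters of $A$, and $(Y,Z)$ is independent of $x_w$. We have
$$\frac{s}{\sqrt{2\Delta}}\le\mathbb EZ=\sum_{u\in A}\gamma_u\le\sqrt{\rho(A)}\le\sqrt{250s}.$$
The indicator that $x_w$ is pivotal for $u$ is a symmetric function of $u$'s other coins, with variance at most $\gamma_u\le\Delta^{-1/4}$. Using (1) and $(t-1)/(a-1)\le t/a$, we get $\mathrm{Var}\,Z\le\Delta^{-1/4}\rho(A)=o(s)$.

We may therefore assume that $Z/\sqrt s$ tends in probability to a constant $z>0$. At $\lambda=\pi/(2z)$,
$$\big|\mathbb Ee^{i\lambda T_A/\sqrt s}\big|\le\mathbb E\big|\cos(\lambda Z/\sqrt s)\big|\to0 .$$
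But by Lemma 8, $T_A/\sqrt s$ has a normal limit along a subsequence under $\mathrm{IC}(G)$, and hence under $\mathrm{CN}(H)$. A normal characteristic function has no zeros. □

*Proof of Theorem 7.* Let $\sigma=\lceil C_0n^{3/10}\rceil$ for a large constant $C_0$. Observe $m=\lceil C\sigma\log n\rceil$ rounds $X^{(1)},\dots,X^{(m)}$. By Hoeffding's inequality, with probability $0.99$ every event $\{T_A\le t\}$ with $|A|\le\sigma$, and the event $\{|T_V|>6\sqrt n\}$, has empirical frequency within $\eta/3$ of its probability.

Put $\theta=\sqrt n/m$, which tends to infinity. Answer "common neighbor" if and only if one of the following holds.

1. No single $\mathrm{IC}(G)$ matches the frequencies of all the events $\{T_A\le t\}$, $|A|\le\sigma$, to within $\eta/3$.
2. The frequency of $\{|T_V|>6\sqrt n\}$ exceeds $1/10$.
3. The statistic $Q=\frac1{m(m-1)}\sum_{i\ne j}\Phi^{(i)}\Phi^{(j)}\langle X^{(i)},X^{(j)}\rangle$ exceeds $1000\theta$.

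We have $\mathbb EQ=\|b\|^2$. If $V$ is calm, then $\|K\|_F^2\le\rho(V)\le250n$, since $0\le K_{uv}\le\rho_{uv}\le1$. The variance formula for a U-statistic then gives
$$\mathrm{Var}\,Q\le\frac{4\,b^\top Kb}m+\frac{4\|K\|_F^2}{m^2}\le64\theta\|b\|^2+1024\theta^2.\tag{10}$$

Under $\mathrm{IC}(G)$, accurate frequencies rule out the first two conditions. By (6), (10), and Chebyshev's inequality, the third has probability below $0.01$.

Under $\mathrm{CN}(H)$, accurate frequencies trigger the first condition if $H$ has maximum degree at most $\sigma$, by Lemma 9. Using only this condition, with $\sigma=\Delta$, proves the second claim of the theorem. They also trigger it if some set of size at most $\sigma$ is not calm, since $1/18+4\eta/3<1/8$. They trigger the second condition if $V$ is not calm.

For all remaining $H$, Lemmas 5 and 6 give
$$\frac{\|b\|^2}{\theta}\ge\frac{c\sigma^4}{n\log n}\cdot\frac m{\sqrt n}\ge\frac{c\sigma^5}{n^{3/2}}\ge10^4 .$$
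By (10), the third condition then holds with probability at least $0.99$. □

## Lower bounds

Both bounds place a graph on $k$ vertices at random among the $n$ voters and leave the other voters isolated. The alternative is $\mathrm{IC}$ on the empty graph, whose votes are uniform. If $I$ is the overlap of two independent placements, then
$$\mathbb P(|I|\ge i)\le\binom ki\Big(\frac kn\Big)^i\le\frac{(k^2/n)^i}{i!}.\tag{11}$$

### Hardness for statistical queries

A statistical query algorithm with tolerance $\tau$ adaptively submits functions $f:\{-1,1\}^n\to[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb Ef(X)$. We use the average correlation method of Feldman et al. [8].

**Theorem 10.** *Let $\Delta\ge5$ and $D=\min\{\Delta,n^{1/4}\}$. Identifying the model with tolerance $\tau$, for graphs of maximum degree at most $\Delta$, requires $c\tau\,2^{c\min\{\tau D,\sqrt D\}}$ queries.*

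For $D\ge\log^3n$, this is superpolynomial once $\tau=\omega(\log n)/D$. So the tolerance in Theorem 4 is optimal up to logarithmic factors.

*Proof.* Choose a prime $d\ge5$ with $cD\le d\le\Delta$ and $4d^4\le n$. Take the incidence graph of the points and non-vertical lines of $\mathbb F_d^2$. It is $d$-regular on $k=2d^2$ vertices, and any two vertices have at most one common neighbor.

In a set $B$ of $j\le d/2$ of its vertices, each voter shares fewer than $j$ coins with the others. Given the shared coins, the votes are independent. Each has conditional mean at most $Cj/\sqrt d$ in absolute value, since this bounds the probability that the voter's remaining coins have sum in $[-j,j]$. Hence
$$|\mathbb EX_B|\le(Cj/\sqrt d)^j.$$

Let $L_\pi$ be the density of the votes under placement $\pi$, relative to the uniform distribution. Then
$$\langle L_\pi-1,L_{\pi'}-1\rangle=\sum_{B\subseteq I,\ |B|\ge2}\mathbb E_\pi X_B\;\mathbb E_{\pi'}X_B .$$
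This is always at most $2^{|I|}$. Let $s=\lfloor c_0\min\{\tau d,\sqrt d\}\rfloor$ for a small constant $c_0$. When $|I|\le s$, the sum is at most
$$\sum_{j=2}^s\Big(\frac{Csj}d\Big)^j\le\frac{Cs^2}{d^2}\le\frac{\tau^2}2 .$$
By (11), $\mathbb E[2^{|I|}\mathbf 1_{|I|>s}]\le e^84^{-s}$.

Fix a query $f$. Suppose that for an $\varepsilon$ fraction of placements, $\mathbb E_\pi f$ exceeds the uniform mean by more than $\tau$. The average of $L_\pi-1$ over these placements has norm at least $\tau$, so
$$\tau^2\le\tau^2/2+\varepsilon^{-2}e^84^{-s}.$$
Thus $\varepsilon\le C2^{-s}/\tau$, and the same holds for $-f$.

Answer each query with its uniform mean whenever that is allowed. For an algorithm with $q$ queries, all answers then agree with those for the empty graph, except with probability $Cq2^{-s}/\tau$ over the placement. This probability must be at least $1/3$. □

### A bound for all algorithms

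**Theorem 11.** *No algorithm identifies the model from $m=\lfloor n^{1/23}\rfloor$ rounds.*

*Proof.* We use a conditional second moment argument. Take sets $P$ and $R$ of sizes $m^{11}$ and $m^3$, and join each pair across them independently with probability $1/m$. This graph has $k\le2m^{11}$ vertices, and with probability $1-o(1)$ it has a vertex of degree at least four. Call a voter's $m$ votes her *record*.

*One record.* Give each side an expected degree $D$ and a slack $\xi$. These are $(m^2,0)$ for $P$ and $(m^{10},2m^4)$ for $R$. Fix the vertex coins $x$ of all rounds. For a voter on the given side with a random neighborhood, let $h_i$ be the sum of her neighbors' coins in round $i$. For $y\in\{-1,1\}^m$, define
$$f_x(y)=\mathbb P(y_ih_i\ge-\xi\text{ for all }i),\qquad\Lambda(x)=2^m\sum_yf_x(y)^2 .$$

We claim that $\mathbb E_x\Lambda(x)\le C$. Take two independent neighborhoods $N,N'$, with one-round sums $h,h'$. Then $\mathbb E_x\Lambda(x)=\mathbb E_{N,N'}\psi^m$, where
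$$\psi=2\sum_{y=\pm1}\mathbb P(yh\ge-\xi,\ yh'\ge-\xi\mid N,N')\le4 .$$
Suppose both neighborhoods have size at least $D/2$, and let $t=|N\cap N'|$. Each of the events $|h|\le\xi$ and $|h'|\le\xi$ has probability $O((\xi+1)/\sqrt D)=O(1/m)$. Outside these events, a suitable $y$ exists only if the two votes agree, and it is unique. By (2),
$$\psi\le1+2t/D+C/m .$$
Here $t$ is binomial with mean $D/m$, so $\mathbb Ee^{2mt/D}\le e^4$. Smaller neighborhoods contribute at most $2e^{-D/8}4^m=o(1)$. This proves the claim.

By Markov's inequality, with probability $1-o(1)$ we have $\Lambda(x)\le\log n$ on both sides. Fix such an $x$, leaving the graph and the tie-breaking coins random.

*Many records.* Take a set $A$ with $s_P$ voters in $P$ and $s_R$ in $R$. Let $L_A$ be the density of their records relative to the uniform distribution. We claim that
$$\|L_A\|_2^2\le(4\log n)^{|A|}.\tag{12}$$
The voters in $P$ have independent neighborhoods. So prescribed records $(y_u)_{u\in A}$ have probability at most $\prod_{u\in A\cap P}f_x(y_u)$. This gives $\|L_A\|_2^2\le4^{ms_R}(\log n)^{s_P}$, which proves (12) when $s_P\ge m^4$.

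Suppose $s_P<m^4$. If $w\in A\cap R$ has record $y_w$, then the sums $h'_i$ over her neighbors outside $A$ satisfy $y_{w,i}h'_i\ge-m^4$ for all $i$. For different $w$, these events depend on disjoint sets of potential edges, none of which touches $A\cap P$. Each event implies $y_{w,i}h_i\ge-2m^4$ for all $i$, so it has probability at most $f_x(y_w)$. The prescribed records therefore have probability at most $\prod_{u\in A}f_x(y_u)$, with each voter using the function for her side. Again (12) follows.

*Random placement.* The inner product of the densities for two placements equals the inner product of their marginals on the overlap $I$. By Cauchy–Schwarz, (12), and (11), the $\chi^2$-divergence of all $n$ records from uniform is at most
$$\mathbb E(4\log n)^{|I|}-1\le\exp\Big(\frac{4k^2\log n}n\Big)-1=o(1).$$
Averaging over $x$, the $m$ rounds are within total variation distance $o(1)$ of $m$ rounds on the empty graph. □

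## Conclusion

With fair coins, the choice between the two voting models of [9] can be made from the votes. The models agree only on an explicit list of networks of maximum degree at most three. Once some voter has four neighbors, a sublinear number of rounds separates them, whatever the rest of the network looks like.

Our bounds are tight up to logarithmic factors for statistical query algorithms, and exhaustive search improves on them by a polynomial factor. We have not determined the exact exponent for unrestricted algorithms, which lies between $1/23$ and $3/10$.
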